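# A Counting Proof of the Equivalence of Three Mixed-Integer Programming Models for Piecewise Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Croxton, Gendron and Magnanti compared three mixed-integer models of a lower semi-continuous piecewise linear cost with finitely many bounded segments of positive length. They showed that each linear programming (LP) relaxation yields the lower convex envelope of the cost, and that solutions can be translated between the relaxations at equal cost. We obtain both results, for all three models, from one count. With $S$ segments, each relaxation has $2S$ variables and $2S+1$ inequalities, and hence at most $2S+1$ extreme points. The origin and the $2S$ segment endpoints already supply that many.

**Key words:** piecewise linear cost, integer programming, convex envelope, simplex

**Résumé**

Croxton, Gendron et Magnanti ont comparé trois modèles d'un coût linéaire par morceaux, semi-continu inférieurement et formé d'un nombre fini de segments bornés de longueur non nulle. Nous retrouvons l'équivalence des trois relaxations linéaires, ainsi que leur lien avec l'enveloppe convexe inférieure, en comptant leurs points extrêmes.

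**Mots-clés :** coût linéaire par morceaux, programmation en nombres entiers, enveloppe convexe, simplexe

## 1 Introduction

Fixed charges, quantity discounts and modular capacities all lead to non-convex piecewise linear costs. Three standard mixed-integer programming (MIP) models for such costs are the incremental, multiple choice and convex combination models. Croxton, Gendron and Magnanti [5] proved that the LP relaxation of each replaces the cost by its lower convex envelope, and that a solution of one relaxation can be translated into an equally costly solution of the others. The purpose of this paper is to give a simpler proof of these results.

The earlier proofs that we know follow two routes. The first determines the extreme points model by model. The report [5] does so for the incremental and multiple choice models by optimizing an arbitrary linear objective. Integrality of the extreme points is also proved by Padberg [11] for the incremental model and by Sherali [12] for the convex combination model. For the multiple choice model, it follows from disjunctive programming [2][9]; see also [3][13]. The passage from integrality to the envelope is standard [15], and we use it too.

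The second route, the shortest we know, introduces linear substitutions between pairs of models. One checks feasibility in both directions, checks the load and the cost, and then reads the envelope from the convex combination model. To our recollection, the journal version [6] proceeds in this way; the substitutions also appear in [14]. It is known as well that the incremental relaxation is a simplex (see [8]).

Our contribution is to replace these arguments by a count. For each model, we need only the size of its relaxation and the fact that its integer solutions represent the segments of the cost. The proof needs no substitution between models, no computation with fractional solutions, and no integrality theorem. We have not seen this argument used for these results.

The underlying problem is

$$\text{Minimize } \sum_{j=1}^n g_j(x_j) \quad\text{subject to } \mathbf{x}\in L, \tag{1}$$

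where $L\subseteq\mathbb{R}^n_+$ is a bounded polyhedron on which the costs are defined. The models give each term its own auxiliary variables, so it suffices to study one function $g$ of one *load* $x$.

Let the breakpoints be $0=b^0<b^1<\dots<b^S$, and put $\Delta^s=b^s-b^{s-1}$. On segment $s$ the cost is $g^s(x)=f^s+c^sx$. Define

$$\Gamma^0=\{(0,0)\},\qquad \Gamma^s=\{(x,g^s(x)): b^{s-1}\le x\le b^s\}\quad(1\le s\le S),$$

and let $\Gamma=\Gamma^0\cup\dots\cup\Gamma^S$. Jumps of either sign are allowed between segments. As in [5], $g$ is lower semi-continuous with $g(0)=0$, and it is the function that these data represent:

$$g(x)=\min\{z:(x,z)\in\Gamma\},\qquad 0\le x\le b^S. \tag{2}$$

Its *lower convex envelope* is the largest convex function on $[0,b^S]$ that nowhere exceeds $g$.

Section 2 recalls the models. Section 3 gives the proof, and ends with a remark on segments of length zero.

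## 2 The Three Models and Their Sizes

The LP relaxation of each model replaces $y^s\in\{0,1\}$ by $0\le y^s\le 1$. We regard the load $x$ and the cost $z$ as linear functions of the auxiliary variables. We write $P$ for the relaxed feasible region in those variables, and $\pi$ for the linear map that sends a solution to its pair $(x,z)$. For each model we record two facts.

**(a) Size.** $P$ is a bounded polyhedron in $\mathbb{R}^{2S}$ defined by $2S+1$ inequalities.

**(b) Meaning.** Fixing $y$ at $S+1$ suitable distinct binary vectors cuts out of $P$ a point $F^0$ and line segments $F^1,\dots,F^S$, with $\pi(F^s)=\Gamma^s$ for all $s$.

In every model, $y=0$ gives $F^0=\{0\}$. Boundedness is also immediate, since $y$ bounds the other variables.

### 2.1 Incremental Model

This model, which goes back to Markowitz and Manne [10], fills the segments from left to right. Let $\widehat f^s=g^s(b^{s-1})-g^{s-1}(b^{s-1})$ be the jump on entering segment $s$, where $g^0=0$. The load is $x=\sum_s x^s$, the cost is $z=\sum_s(c^sx^s+\widehat f^sy^s)$, and the constraints are

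$$\Delta^sy^{s+1}\le x^s\le\Delta^sy^s\quad(1\le s\le S),\qquad y^1\le 1, \tag{3}$$

with $y^{S+1}=0$. These $2S+1$ inequalities imply $1\ge y^1\ge\dots\ge y^S\ge0$, so they define $P$.

To obtain $F^s$, set the first $s$ entries of $y$ to one and the rest to zero. The earlier segments are then full, the later ones are empty, and $x^s$ ranges over $[0,\Delta^s]$. The load is $x=b^{s-1}+x^s$. The cost adds up the successive jumps and rises from the origin, so it telescopes to $g^s(x)$.

### 2.2 Multiple Choice Model

This model, used for example in [1], places the entire load on one segment. The load is $x=\sum_s x^s$, the cost is $z=\sum_s(c^sx^s+f^sy^s)$, and the constraints are

$$b^{s-1}y^s\le x^s\le b^sy^s\quad(1\le s\le S),\qquad \sum_s y^s\le1. \tag{4}$$

Since $b^{s-1}<b^s$, these $2S+1$ inequalities imply $0\le y^s\le1$, so they define $P$.

To obtain $F^s$, let $y$ be the $s$th unit vector. Then $x=x^s$ ranges over $[b^{s-1},b^s]$, the other segment loads vanish, and the cost is $g^s(x)$.

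### 2.3 Convex Combination Model

This model, adapted in [5] from Dantzig [7], puts weights $\mu^s$ and $\lambda^s$ on the two ends of $\Gamma^s$:

$$(x,z)=\sum_s\Big[\mu^s\big(b^{s-1},g^s(b^{s-1})\big)+\lambda^s\big(b^s,g^s(b^s)\big)\Big].$$

The binary variables satisfy $y^s=\mu^s+\lambda^s$, so we treat them as abbreviations. The constraints are

$$\mu^s\ge0,\quad\lambda^s\ge0\quad(1\le s\le S),\qquad\sum_s(\mu^s+\lambda^s)\le1. \tag{5}$$

Again these $2S+1$ inequalities imply $0\le y^s\le 1$, so they define $P$.

To obtain $F^s$, let $y$ be the $s$th unit vector. Then $\mu^s+\lambda^s=1$, the other weights vanish, and $(x,z)$ ranges over $\Gamma^s$.

## 3 Comparing the Models by Counting

We use two basic facts of linear programming [4, Chapter 2]. An extreme point of a polyhedron in $\mathbb{R}^N$ is the unique solution of some $N$ of its constraints, taken as equations. A nonempty bounded polyhedron is the convex hull of its extreme points.

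**Proposition 1** *For a cost $g$ of the form (2), each of the three relaxations satisfies $\pi(P)=\operatorname{conv}\Gamma$. Its minimum cost at any load $x\in[0,b^S]$ is the value at $x$ of the lower convex envelope of $g$.*

**Proof:**

1. *$P$ has at most $2S+1$ extreme points.* By (a), each extreme point is determined by $2S$ of the $2S+1$ inequalities, and there are only $2S+1$ ways to omit one.

2. *The point $F^0$ and the $2S$ ends of $F^1,\dots,F^S$ are $2S+1$ distinct extreme points.* They are distinct because the sets $F^s$ have different vectors $y$. Suppose one of them, belonging to $F^s$, is the midpoint of two points of $P$. Its vector $y$ is binary and $0\le y\le1$ on $P$, so both points have that same $y$. They therefore lie in $F^s$, and so coincide with the given point.

3. There is thus no other extreme point, and $P=\operatorname{conv}(F^0\cup\dots\cup F^S)$. Applying $\pi$ and using (b) gives $\pi(P)=\operatorname{conv}\Gamma$.

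The minimum cost at load $x$ is therefore $\varphi(x)=\min\{z:(x,z)\in\operatorname{conv}\Gamma\}$. This function is convex, and $\varphi\le g$ by (2). If $h\le g$ is convex, then its epigraph contains $\Gamma$, hence $\operatorname{conv}\Gamma$, so $h\le\varphi$. ■

This already proves both main results of [5], their Propositions 1 and 4. Indeed, the three relaxations have the same image under $\pi$, so any load and cost attained in one are attained in the others. We now show that the count also gives the corollaries of [5] and an explicit translation.

Call the points of step 2 the *endpoint solutions*. Since the bound in step 1 is attained, we can number them $v_0,\dots,v_{2S}$ so that $v_k$ is the unique point at which all inequalities other than the $k$th are tight. Let $\sigma_k$ denote the slack of the $k$th inequality. Then $\sigma_k(v_k)>0$, since otherwise $v_k$ would equal every other $v_i$. If $p=\sum_i w_iv_i$ is a convex combination, applying the affine function $\sigma_k$ gives

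$$w_k=\sigma_k(p)/\sigma_k(v_k). \tag{6}$$

Thus the weights of a feasible solution are unique, and they are its normalized slacks.

**Corollary 2** *In each model, an extreme point of the relaxation with the load fixed is a convex combination of at most two endpoint solutions. Its vector $y$ is therefore a convex combination of at most two vectors, each of which is zero or has the following form: $(1,\dots,1,0,\dots,0)$ in the incremental model, and a unit vector in the other two.*

**Proof:** Fixing the load adds one equation, so at least $2S-1$ of the $2S+1$ inequalities are tight at an extreme point. By (6), at most two weights are positive. ■

**Proposition 3** *Between any two of the three relaxations there is an affine bijection that preserves load and cost.*

**Proof:** Match the endpoint solutions that represent $\Gamma^0$, and those that represent the same end of the same segment. Send each feasible solution to the solution with the same weights on the matching endpoint solutions. By (6), this map is an affine bijection. It preserves $(x,z)$ at the endpoint solutions by (b), and hence everywhere. ■

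Reading the slacks from (3)–(5) gives the weights explicitly.

| Model | Origin $\Gamma^0$ | Left end of $\Gamma^s$ | Right end of $\Gamma^s$ |
|---|---|---|---|
| Incremental | $1-y^1$ | $y^s-x^s/\Delta^s$ | $x^s/\Delta^s-y^{s+1}$ |
| Multiple choice | $1-\sum_r y^r$ | $(b^sy^s-x^s)/\Delta^s$ | $(x^s-b^{s-1}y^s)/\Delta^s$ |
| Convex combination | $1-\sum_r y^r$ | $\mu^s$ | $\lambda^s$ |

Equating two rows recovers the known substitutions [14, Section 2.2 and equation (30)], which now need no separate verification. For example, an incremental solution becomes the multiple choice solution with indicators $y^s-y^{s+1}$ and segment loads $x^s+b^{s-1}y^s-b^sy^{s+1}$.

**Remark (segments of length zero).** A lower semi-continuous cost could take, at a positive breakpoint, an isolated value below its one-sided limits. Representing that value requires a segment with $\Delta^s=0$, and the incremental model as written can then be invalid. For example, take $g(x)=\min\{x,1\}$ with breakpoints $0,1,1,2$. The solution $y=(x^1,x^2,x^3)=(0,0,1)$ has load $1$ and cost $0$.

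If we add $y^{s+1}\le y^s$ to the incremental model for each such $s$, then Proposition 1 holds for all three models by the same count. For such a segment, the load and cost depend on its variables only through $y^s$, so we keep that variable alone. The segment's two inequalities become one: $y^{s+1}\le y^s$ in the incremental model, and $y^s\ge0$ in the others. The set $F^s$ becomes a point. The numbers of variables, inequalities and endpoint solutions each fall by one, so steps 1 and 2 still agree. In particular, the three relaxations still attain the same pairs of load and cost.

## 4 Conclusion

Each of the three relaxations must have an extreme point for the origin and for both ends of every segment, and each has too few inequalities to have any other. All three are therefore simplices whose vertices match in load and cost. The convex envelope property, the form of the extreme points at a fixed load, and the translations between the models all follow from this observation.
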